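\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BL}{\mathcal B}
\newcommand{\ee}{\mathbf e}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\setenumerate{label=(\roman*),noitemsep}

\title{Universal Stationary Kernels in Several Variables:\\
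A Beurling--Malliavin Theorem for Random Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary kernel on $\R^d$ is universal on a compact set when the exponentials with frequencies in its spectrum are complete there. On the line, completeness is governed by the Beurling--Malliavin theorem. For $d\ge2$, Simon-Gabriel and Sch\"olkopf conjectured that universality fails exactly when the spectrum has $O(r^d)$ points in the ball of radius $r$. We address three questions.
\begin{enumerate}[label=(\Roman*),leftmargin=5em]
\item How sparse can the spectrum of a universal kernel be?
\item When is a random spectrum with a prescribed radial density universal?
\item When it is not, on which compact sets does it remain universal?
\end{enumerate}
The answer to (I) is an integral test that does not depend on $d$, and it disproves the conjecture. Our main theorem answers (II) and (III). Draw the spectrum as a Poisson process with intensity $\lambda(|\xi|)$, where $\lambda$ is bounded or, more generally, satisfies a reverse H\"older inequality. Let $D$ be the Beurling--Malliavin density of $\lambda$. Almost surely, the exponentials are complete on every compact set of volume less than $D$ and incomplete on every open set of volume greater than $D$. In particular, the kernel is universal if and only if $D=\infty$. This is a Beurling--Malliavin completeness theorem in every dimension, with the exact constant and for sets of arbitrary shape.
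\end{abstract}

\section{Introduction}

A kernel is $c$-universal if its reproducing kernel Hilbert space (RKHS) approximates every continuous function uniformly on every compact set. Dually, its kernel mean embedding (KME) separates compactly supported measures, and, for a smooth stationary kernel, compactly supported Schwartz distributions \citep{micchelli06,sgs16}. For a stationary kernel this property depends only on the \emph{spectrum} $S$, the support of the Bochner measure. Separating all probability measures requires $S=\R^d$ \citep{sri10}. Separating the compactly supported ones requires much less, and a discrete set can suffice. The question is how large it has to be.

On the line the answer is classical. By the theorem of \citet{bm67}, the exponentials with frequencies in $S$ are complete on intervals shorter than a certain density of $S$, and incomplete on longer ones. So the kernel is $c$-universal if and only if (iff) this density is infinite, as \citet{wang13} observed. For $d\ge2$, \citet[Section~6.2]{sgs16} proposed a counting criterion: universality should fail iff $S$ has at most $Mr^d$ points in the ball of radius $r$, for some constant $M$.

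Theorem~\ref{thm:count} shows that this cannot hold for all spectra. In every dimension, some universal kernels have only $r/\sqrt{\log r}$ frequencies in the ball of radius $r$, while a spectrum inside a hyperplane is never universal. Both phenomena come from exact alignments of the frequencies. The natural form of the problem is therefore to prescribe how many frequencies there are at each distance from the origin, and to place them at random.

Our main result, Theorem~\ref{thm:main}, solves this problem for all bounded radial densities $\lambda$ and for a large class of unbounded ones. There is a critical \emph{volume}. The kernel is universal on every compact set of smaller volume, whatever its shape or diameter, and on no compact set whose interior has larger volume. The critical volume is the Beurling--Malliavin density of $\lambda$. When $\lambda$ has a limit at infinity, the conjectured exponent $d$ is correct almost surely (Corollary~\ref{cor:limit}). In general it is not: a random spectrum with $o(r^d)$ frequencies can be universal. Table~\ref{tab:summary} collects these statements.

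The one-dimensional proofs count zeros with Jensen's formula and construct functions as canonical products. Neither tool applies to isolated real points in several variables. We replace both by a lower bound for trigonometric determinants at random points. Below the critical volume, the bound forces any band-limited function that vanishes on $S$ to be exponentially small on a long chain of cubes. Above it, the bound allows interpolation at most of the points in each large cube. We split the remaining points into layers that need less and less bandwidth. The only deep result used for Theorem~\ref{thm:main} is the one-dimensional multiplier theorem of \citet{bm62}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:count} answers (I), and Section~\ref{sec:main} states the answers to (II) and (III). Section~\ref{sec:det} contains the determinant estimates, which Sections~\ref{sec:below} and~\ref{sec:above} apply on the two sides of the critical volume. Section~\ref{sec:concl} discusses related work and what remains open. Auxiliary proofs and quoted theorems are in the appendices.

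\section{Definitions and Notations}\label{sec:def}

\paragraph{General notations.}
Throughout, $d\ge2$ and $\ee(t):=e^{2\pi it}$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\#$ for cardinality, $\|\cdot\|$ for the supremum norm, and $B_r$ for the closed ball of radius $r$ around $0$. The counting function of $S\subset\R^d$ is $n_S(r):=\#(S\cap B_r)$.

\paragraph{Band-limited functions.}
A compactly supported distribution $T$ has Fourier transform $\widehat T(\xi):=\int\ee(x\cdot\xi)\,dT(x)$. For a compact set $\Sigma$, let $\BL(\Sigma)$ be the space of those $\widehat T$, with $\supp T\subset\Sigma$, that are bounded on $\R^d$. It is translation invariant, and $\BL(\Sigma)\BL(\Sigma')\subset\BL(\Sigma+\Sigma')$. Further standard properties are recalled in Appendix~\ref{app:back}.

\paragraph{Kernels and spectra.}
A kernel will always be continuous and stationary. Thus $k(x,y)=\int\ee((y-x)\cdot\xi)\,d\Lambda(\xi)$ for a finite positive measure $\Lambda$, and its \emph{spectrum} is $S:=\supp\Lambda$. The KME of a compactly supported complex measure $T$ has squared norm
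\begin{equation}\label{eq:norm}
\|T\|_k^2=\int|\widehat T|^2\,d\Lambda .
\end{equation}
Hence the KME vanishes iff $\widehat T=0$ on $S$. We call $k$ \emph{universal on} a compact set $K$ if its RKHS is dense in $\mathcal C(K)$, and \emph{$c$-universal} if this holds for every $K$.

\begin{definition}[Complete and incomplete spectra]
A set $S$ is \emph{complete on} a compact set $K$ if no non-zero distribution $T$ supported in $K$ has $\widehat T=0$ on $S$. It is \emph{incomplete on} an open set $\Omega$ if some non-zero $T\in\mathcal C_c^\infty(\Omega)$ has $\widehat T=0$ on $S$.
\end{definition}

By the Hahn--Banach theorem, completeness on $K$ implies universality on $K$, and incompleteness on $\Omega$ excludes universality on any $K\supset\Omega$. Mollifying a non-zero $T$ keeps it non-zero and preserves the zeros of $\widehat T$. So $k$ is $c$-universal iff $S$ is complete on every compact set. If $k$ is $(m,m)$-times continuously differentiable, then \eqref{eq:norm} extends to distributions of order $m$ \citep{sgs16}. Completeness on $K$ then makes $k$ characteristic to all such distributions supported in $K$.

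\paragraph{Beurling--Malliavin density.}
An interval $I=[r_I,r_I+|I|)$ is \emph{admissible} if $r_I\ge1$ and $0<|I|\le r_I$. A family of disjoint admissible intervals is \emph{long} if $\sum_I(|I|/r_I)^2=\infty$. For a non-negative function or measure $\lambda$ on $[0,\infty)$, let $\avg{\lambda}{I}$ be its integral over $I$ divided by $|I|$, and put
\[
D(\lambda):=\sup\{a\ge0:\ \avg{\lambda}{I}\ge a\text{ for all $I$ in some long family}\}\in[0,\infty].
\]
This is the usual Beurling--Malliavin density. The requirement $|I|\le r_I$ is harmless, since a longer interval splits into admissible ones with $|I|/r_I\ge\sqrt2-1$. Note also that
\begin{equation}\label{eq:small}
\text{a long family stays long if the intervals with $|I|<\sqrt{r_I}$ are removed,}
\end{equation}
because these contribute at most $\sum_I|I|r_I^{-3/2}<\infty$.

\paragraph{Random spectra.}
A \emph{profile} is a locally integrable function $\lambda:[0,\infty)\to[0,\infty)$. A \emph{random spectrum with profile $\lambda$} is either of the following:
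\begin{enumerate}
\item a Poisson process $S$ on $\R^d$ with intensity $\lambda(|\xi|)\,d\xi$;
\item the symmetric set $S=S'\cup(-S')$, where $S'$ is Poisson with intensity $\frac12\lambda(|\xi|)\,d\xi$.
\end{enumerate}
The second model is the one suited to real-valued kernels. In both, $S\cap Q$ is Poisson with intensity $\lambda(|\xi|)\,d\xi$ whenever $Q\cap(-Q)=\emptyset$. Our proofs use no independence between different cubes $Q$, so they cover both models.

\section{Does Counting Decide Universality?}\label{sec:count}

No lower bound on $n_S$ guarantees universality. Indeed, the Fourier transform of $\partial_1\delta_0$ vanishes on the hyperplane $\{\xi_1=0\}$, which contains sets with arbitrarily large counting functions. An upper bound on $n_S$ can exclude universality, and the next theorem says exactly when. It is proved in Appendix~\ref{app:count}.

\begin{theorem}[Sparsest universal spectra]\label{thm:count}
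Let $G:[1,\infty)\to[0,\infty)$ be non-decreasing. The following are equivalent.
\begin{enumerate}
\item Some $c$-universal kernel on $\R^d$ has $n_S(r)\le G(r)$ for all $r\ge1$.
\item $\int_1^\infty G(r)^2r^{-3}\,dr=\infty$.
\end{enumerate}
\end{theorem}

Thus both directions of the conjectured criterion fail. The theorem and its proof also hold for $d=1$. In particular, the bound $n_S(r)\le Mr$ does not by itself exclude universality on the line, contrary to the statement in \citet[Section~6.2]{sgs16}. The function of exponential type constructed there need not have polynomial growth on the real axis, so it need not be a Fourier transform.

\section{The Critical Volume of a Random Spectrum}\label{sec:main}

\begin{definition}[Regular profile]
A profile $\lambda$ is \emph{regular} if there are $p>1$ and $C$ such that
\begin{equation}\label{eq:RH}
\avg{\lambda^p}{I}^{1/p}\le C\,(1+\avg{\lambda}{I})\qquad\text{for all admissible $I$ with $|I|\ge1$.}
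\end{equation}
\end{definition}

Every bounded measurable profile is regular. So are the Muckenhoupt $A_\infty$ weights and the functions $(1+r)^\alpha\log^\beta(2+r)$.

\begin{theorem}[Beurling--Malliavin theorem for random spectra]\label{thm:main}
Let $S$ be a random spectrum in $\R^d$ with regular profile $\lambda$. With probability one,
\begin{enumerate}
\item $S$ is complete on every compact set $K$ with $|K|<D(\lambda)$;
\item $S$ is incomplete on every open set $\Omega$ with $|\Omega|>D(\lambda)$.
\end{enumerate}
In particular, almost surely, the kernels with spectrum $S$ are $c$-universal iff $D(\lambda)=\infty$.
\end{theorem}

The exceptional null set does not depend on $K$, on $\Omega$, or on the weights that the kernel gives to its frequencies. Each half of the theorem holds under a weaker assumption. We write $\lambda_M:=\min(\lambda,M)$.

\begin{proposition}\label{prop:below}
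Let $\lambda$ be any profile and $M>0$. Almost surely, $S$ is complete on every compact set $K$ with $|K|<D(\lambda_M)$.
\end{proposition}

\begin{proposition}\label{prop:above}
Let $\lambda$ be a profile with $D(\lambda^p)<\infty$ for some $p>1$. Almost surely, $S$ is incomplete on every open set $\Omega$ with $|\Omega|>D(\lambda)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $D(\lambda)<\infty$, then \eqref{eq:small} and \eqref{eq:RH} give $D(\lambda^p)<\infty$, so (ii) follows from Proposition~\ref{prop:above}. For (i) it suffices to show that $\sup_MD(\lambda_M)=D(\lambda)$. Let $I$ be admissible, with $|I|\ge1$ and $b:=\avg{\lambda}{I}\ge a>0$. For $\tau>0$,
\[
\avg{\lambda-\lambda_{\tau b}}{I}\le(\tau b)^{1-p}\avg{\lambda^p}{I}\le\eta b,\qquad \eta:=\tau^{1-p}C^p(1+1/a)^p .
\]
Since $\lambda_{\tau a}\ge(a/b)\lambda_{\tau b}$, we get $\avg{\lambda_{\tau a}}{I}\ge(1-\eta)a$. Hence $D(\lambda_{\tau a})\ge(1-\eta)a$ whenever $0<a<D(\lambda)$. Now let $\tau\to\infty$.
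\end{proof}

Above the critical volume, a real-valued kernel fails already on probability measures.

\begin{corollary}\label{cor:prob}
Let $S$ be a symmetric random spectrum with regular profile $\lambda$. Almost surely, the following holds for every kernel with spectrum $S$. The KME is injective on the probability measures on any given compact set of volume less than $D(\lambda)$. Every open set of volume greater than $D(\lambda)$ supports two different smooth probability densities with the same KME.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, take the function $T$ given by Theorem~\ref{thm:main}(ii). As $S=-S$, we may replace it by a non-zero one of its real and imaginary parts. Then $\partial_1T$ is real and non-zero, and its integral and its KME vanish. Choose a density $\rho\in\mathcal C_c^\infty(\Omega)$ that is positive on $\supp T$, and compare $\rho$ with $\rho+c\,\partial_1T$ for a small $c>0$.
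\end{proof}

\begin{corollary}[When the exponent $d$ is correct]\label{cor:limit}
Suppose that $\lambda(r)$ has a limit $\lambda_\infty\in[0,\infty]$. Almost surely, a kernel with spectrum $S$ fails to be $c$-universal iff $n_S(r)=O(r^d)$.
\end{corollary}

\begin{proof}
Here $D(\lambda_M)=\min(\lambda_\infty,M)$ and $D(\lambda^2)=\lambda_\infty^2$. By the two propositions, universality holds iff $\lambda_\infty=\infty$. By the law of large numbers, $n_S(r)/|B_r|\to\lambda_\infty$.
\end{proof}

\begin{example}\label{ex:shells}
Let $\alpha>0$, and let $\lambda$ be the indicator function of $\bigcup_{j\ge1}I_j$, where $I_j:=[2^j,2^j(1+j^{-\alpha}))$. Then $n_S(r)=o(r^d)$ almost surely. If $\alpha\le\frac12$, the $I_j$ form a long family and $D(\lambda)=1$. If $\alpha>\frac12$, then $D(\lambda)=0$: disjoint admissible intervals with $\avg{\lambda}{I}\ge a>0$ and $r_I\in[2^j,2^{j+1})$ have total length $O(2^jj^{-\alpha})$. So the kernel is universal on every compact set of volume less than $1$ in the first case, and on no ball in the second.

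Now take $\alpha=\frac12$ and give $\lambda$ the value $j^{1/4}$ on $I_j$. We still have $n_S(r)=o(r^d)$, but $D(\lambda_M)=M$ for every $M$. By Proposition~\ref{prop:below}, the kernel is almost surely $c$-universal.
\end{example}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Spectrum & Criterion for $c$-universality & Reference\\
\midrule
best choice subject to $n_S\le G$ & $\int_1^\infty G(r)^2r^{-3}\,dr=\infty$ & Theorem~\ref{thm:count}\\
random, regular profile & $D(\lambda)=\infty$ & Theorem~\ref{thm:main}\\
random, convergent profile & $n_S(r)\ne O(r^d)$ & Corollary~\ref{cor:limit}\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for $c$-universality on $\R^d$. The last two rows hold almost surely. In both, the critical volume is $D(\lambda)$.}\label{tab:summary}
\end{table}

\section{Trigonometric Determinants at Random Points}\label{sec:det}

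In this section we work on the torus $\T^d=[0,1)^d$. For a finite $F\subset\Z^d$, let $\Pol(F)$ be the span of the functions $y\mapsto\ee(\nu\cdot y)$, $\nu\in F$. We say that $F$, and every element of $\Pol(F)$, has \emph{width at most $m$} if each coordinate varies by at most $m$ over $F$. For $X\subset\T^d$ with $\#X=\#F$, put
\[
\Delta_F(X):=\big|\det\big(\ee(\nu\cdot y)\big)_{y\in X,\,\nu\in F}\big| .
\]

\subsection{Lower Bounds}

Call a probability measure $\mu$ on $[0,1)$ \emph{$(\beta,B)$-spread}, where $\beta>0$ and $B\ge1$, if $\int|\ee(t)-w|^{-\beta}d\mu(t)\le B$ for all $w\in\C$.

\begin{lemma}[Negative moments]\label{lem:moment}
Let $F$ have $n$ elements and width at most $m$, where $m\ge1$. Let $X$ consist of $n$ independent points whose last $d-1$ coordinates are uniform on $\T^{d-1}$. Suppose that the uniform law on $[0,1)$ is $(\beta,B)$-spread, and that so is the conditional law of each first coordinate given the others. Then $\E\,\Delta_F(X)^{-\beta/m}\le B^{nd}$.
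\end{lemma}

\begin{proof}
Let $h(z)=c\prod_{i=1}^j(z-w_i)$ with $j\le m$, and let $\mu$ be $(\beta,B)$-spread. H\"older's inequality gives
\begin{equation}\label{eq:onevar}
\int|h(\ee(t))|^{-\beta/m}d\mu(t)\le|c|^{-\beta/m}B^{j/m}\le B\,|c|^{-\beta/m}.
\end{equation}
Translating $F$ does not change $\Delta_F$, so assume $F\subset[0,m]^d$. The determinant is then a polynomial in the $nd$ variables $\ee(y_i)$, where $y\in X$ and $i\le d$. It has degree at most $m$ in each variable. Its non-zero coefficients are $\pm1$, because different permutations give different monomials.

Integrate the variables one at a time, beginning with the $n$ first coordinates. By \eqref{eq:onevar}, each step costs a factor $B$ and replaces the polynomial by its leading coefficient in that variable. (Where this coefficient vanishes, the bound is trivial.) After $nd$ steps the polynomial is $\pm1$.
\end{proof}

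By the \emph{$q$-segments} of $\T^d$ we mean the sets $[\frac jq,\frac{j+1}q)\times\{y'\}$, for $0\le j<q$ and $y'\in\T^{d-1}$. A density on $\T^d$ is \emph{$q$-balanced} if its mean on every $q$-segment equals $1$.

\begin{lemma}[Balanced densities]\label{lem:balanced}
Let $M,\sigma\ge1$ and $b,\gamma>0$. There are an integer $q\ge2$ and $c>0$ such that the following holds for all $L\ge1$. Let $F$ have $n\le bL^d$ elements and width at most $\sigma L$. Let $X$ consist of $n$ independent points with a $q$-balanced density bounded by $M$. Then
\[
\PP\big(\Delta_F(X)<e^{-\gamma L^{d+1}}\big)\le e^{-cL^d}.
\]
\end{lemma}

\begin{proof}
Put $\eta:=\gamma/(2\sigma bd)$. Let $g\le M$ be a density on $[0,1)$ with mean $1$ on each $[\frac jq,\frac{j+1}q)$. We show that $g$ is $(\beta,e^{\beta\eta})$-spread, for suitable $\beta$ and $q$ depending only on $M$ and $\eta$.

Only $|w|\le2$ needs attention. Let $U_w(t):=-\log|\ee(t)-w|$. Then $\int U_w\le0$ by Jensen's formula, and $C:=\sup_{|w|\le2}\int U_w^2e^{|U_w|/2}$ is finite. The map $w\mapsto U_w$ is continuous into $L^1$, so these functions form a compact set. If $E_q$ denotes averaging over each of the $q$ intervals, it follows that $\omega_q:=\sup_{|w|\le2}\|U_w-E_qU_w\|_{L^1}\to0$. Moreover,
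\[
\int U_w\,g=\int U_w+\int(U_w-E_qU_w)(g-1)\le M\omega_q .
\]
For $\beta\le\frac12$, the inequality $e^x\le1+x+x^2e^{|x|}$ now gives $\int e^{\beta U_w}g\le1+\beta M\omega_q+\beta^2MC$. This is at most $e^{\beta\eta}$ if $\beta$ is small and $q$ is large.

Apply Lemma~\ref{lem:moment} with $m=\sigma L$. By Markov's inequality, the probability in question is at most $\exp(\beta\eta bdL^d-\beta\gamma L^d/\sigma)=\exp(-\beta\gamma L^d/(2\sigma))$.
\end{proof}

The next bound has a worse constant, but it holds for all subsets at once. For each $n\ge1$, fix a set $F_n\subset\Z^d\cap[0,2n^{1/d}]^d$ with $n$ elements.

\begin{lemma}[All subsets]\label{lem:subsets}
For $p>1$ and $A_0>0$ there is $C_1=C_1(d,p,A_0)$ with the following property. Let $N\ge1$, and consider a Poisson process on $\T^d$ whose intensity has $L^p$-norm at most $A_0N$. With probability at least $1-N^{-4}$, every subset $X$ of the process with $1\le n:=\#X\le N$ satisfies
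\begin{equation}\label{eq:subsets}
\Delta_{F_n}(X)\ge\exp\big(-C_1n^{1+1/d}\log(eN/n)\big).
\end{equation}
\end{lemma}

\begin{proof}
The uniform law is $(\frac12,B_0)$-spread for an absolute constant $B_0$. Apply Lemma~\ref{lem:moment} with $m=2n^{1/d}$. The $n$-tuples that violate \eqref{eq:subsets} then have Lebesgue measure at most $B_0^{nd}(eN/n)^{-C_1n/4}$. Let $p'$ be the exponent conjugate to $p$. By the Mecke formula and H\"older's inequality, the expected number of violating $n$-subsets is at most
\[
\frac{(A_0N)^n}{n!}\Big(B_0^{nd}(eN/n)^{-C_1n/4}\Big)^{1/p'}\le\Big(A_0B_0^d\,(eN/n)^{1-C_1/(4p')}\Big)^n .
\]
For large $C_1$ this is at most $(eN/n)^{-5n}$. Since $n\log(eN/n)$ increases on $[1,N]$, it is at most $N^{-5}$. Sum over $n\le N$.
\end{proof}

\subsection{Three Deterministic Tools}

The following lemmas are proved in Appendix~\ref{app:tools}. The first turns a large determinant into interpolation at most of the points.

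\begin{lemma}[Pruning]\label{lem:prune}
Let $\#X=\#F=n\ge1$, let $\Delta_F(X)\ge e^{-t}$, and let $H>0$. One can delete at most $(t+n\log n)/H$ points from $X$ so that the following holds. For each remaining point there is $P\in\Pol(F)$, with $\|P\|\le e^H$, that equals $1$ at this point and $0$ at the other remaining points.
\end{lemma}

The second will turn one polynomial that is small on $X$ into many.

\begin{lemma}[Norm of a product]\label{lem:product}
If $P$ and $h$ are trigonometric polynomials of widths at most $m_1$ and $m_2$, and if $0<r<1$, then
\[
\|P\|\,\|h\|\le r^{-dm_1}\Big(\frac2{1-r}\Big)^{dm_2}\|Ph\| .
\]
\end{lemma}

The third lets us pass between $\T^d$ and $\R^d$. From now on, $\varphi$ is the Fourier transform of a fixed smooth probability density supported in $B_1$. It is a Schwartz function with $|\varphi|\le\varphi(0)=1$.

\begin{lemma}[Cut-off functions]\label{lem:bump}
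There are $c_0\in(0,1]$ and $C_0$, depending only on $d$, with the following property. If $\epsilon,\rho>0$ and $\epsilon\rho\ge C_0$, then some $\chi=\chi_{\epsilon,\rho}\in\BL(B_\epsilon)$ satisfies $|\chi|\le\chi(0)=1$ and
\[
|\chi(\xi)|\le e^{-c_0\epsilon\rho}(\rho/|\xi|)^{d+1}\qquad\text{for }|\xi|\ge\rho .
\]
\end{lemma}

We identify a half-open cube $Q\subset\R^d$ of side $L$ with $\T^d$ through $\xi=\zeta+LOy$, where $\zeta$ is a corner of $Q$ and $O$ is an orthogonal matrix. The $q$-segments of $Q$ then have length $L/q$. The frequency $\nu\in\Z^d$ corresponds to the point $O\nu/L$ of the input space.

\section{Completeness Below the Critical Volume}\label{sec:below}

This section proves Proposition~\ref{prop:below}. Fix a finite union $K$ of closed axis-parallel cubes with rational vertices, such that $|K|<D(\lambda_M)$. We show that, almost surely, no non-zero $f\in\BL(K)$ vanishes on $S$. This suffices. There are countably many such sets, and every compact set of volume less than $D(\lambda_M)$ lies in the interior of one of them, which leaves room to mollify.

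\paragraph{Constants.}
Choose $|K|<b<a<a_1<a_2<D(\lambda_M)$, and then $\epsilon>0$ with $|K+B_{3\epsilon}|<b$. For large $L$, the set
\[
F^{(L)}:=\{\nu\in\Z^d:\nu/L\in K+B_{2\epsilon}\}
\]
has $n\le bL^d$ elements and width at most $\sigma L$, for a fixed $\sigma\ge1$. Put $\delta:=c_0\epsilon/20$. In Lemma~\ref{lem:product}, take first $r$ close to $1$ and then $\alpha\in(0,\epsilon/\sqrt d)$ small, so that
\begin{equation}\label{eq:prod}
\|P\|\,\|h\|\le e^{\delta L}\|Ph\|\qquad\text{if $P$ and $h$ have widths at most $\sigma L$ and $\alpha L$.}
\end{equation}
Put $\gamma:=\delta\alpha^d$. Let $q$ be given by Lemma~\ref{lem:balanced} for the parameters $M/a,\sigma,b,\gamma$.

\paragraph{A long chain of cubes.}
Start from a long family with $\avg{\lambda_M}{I}\ge a_2$. Split each interval into $N_0\ge Mqd/(a_1-a)$ equal parts and keep one whose mean is at least $a_2$. Now $|I|\le r_I/N_0$.

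Next, split $I$ into $q$ equal parts. If one part has mean less than $a_1$, then another has mean at least $\avg{\lambda_M}{I}+(a_2-a_1)/q$. In that case, replace $I$ by the latter and repeat. All means are at most $M$, so this stops after a bounded number of steps. Lengths have shrunk by a bounded factor, so the family is still long. Finally, apply \eqref{eq:small}.

We obtain a long family $I_1,I_2,\dots$, ordered from left to right, with left endpoints $r_j\ge j$ and lengths $\sqrt{r_j}\le L_j\le r_j/N_0$. The mean of $\lambda_M$ is at least $a_1$ on each of the $q$ equal parts of $I_j$. Put
\[
Q_j:=I_j\times[-L_j/2,L_j/2)^{d-1}.
\]
Let $J\times\{\xi'\}$ be a $q$-segment of $Q_j$, and let $r(t):=|(t,\xi')|$. Then $0<r'\le1$ on $J$. The image $r(J)$ covers $J$, apart from an initial piece of length at most $|\xi'|^2/(2r_j)\le dL_j/N_0$. Hence
\[
\int_J\lambda_M(r(t))\,dt\ge\int_{r(J)}\lambda_M\ge\frac{a_1L_j}q-\frac{MdL_j}{N_0}\ge a|J| .
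\]
Scale $\lambda_M(|\xi|)$ down on each $q$-segment until its mean is exactly $a$. By thinning, $S\cap Q_j$ contains a Poisson process with this smaller intensity. The process has $aL_j^d$ points on average. Given their number, the points are independent, with a $q$-balanced density bounded by $M/a$.

Since $a>b$, there are at least $bL_j^d$ points, except with probability $e^{-c'L_j^d}$ for some $c'>0$. As $L_j\ge\sqrt j$, Lemma~\ref{lem:balanced} and the Borel--Cantelli lemma give the following. Almost surely, for all large $j$,
\begin{equation}\label{eq:goodchain}
\text{some $X_j\subset S\cap Q_j$ satisfies }\Delta_{F^{(L_j)}}(X_j)\ge e^{-\gamma L_j^{d+1}} .
\end{equation}

\paragraph{Exponential smallness.}
Fix such an outcome, and let $f\in\BL(K)$ vanish on $S$, with $\|f\|\le1$. We claim that for all large $j$,
\begin{equation}\label{eq:expsmall}
|f|\le2e^{-\delta L_j}\quad\text{on }\tfrac12Q_j ,
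\end{equation}
where $\frac12Q_j$ is the concentric cube of side $L_j/2$.

Drop the index $j$ and let $\xi_0\in\frac12Q$. Put $f_0:=f\cdot\chi_{\epsilon,L/4}(\cdot-\xi_0)$ and periodise it:
\[
P(\xi):=\sum_{l\in\Z^d}f_0(\xi+Ll).
\]
The function $f_0$ is integrable and belongs to $\BL(K+B_\epsilon)$. So the $\nu$-th Fourier coefficient of $P$ vanishes unless $\nu/L\in K+B_\epsilon$. For $\xi\in Q$ and $l\ne0$ we have $|\xi+Ll-\xi_0|\ge L|l|_\infty/4$. By Lemma~\ref{lem:bump}, $|P-f_0|\le e^{-4\delta L}$ on $Q$ when $L$ is large. In particular,
\[
|P|\le e^{-4\delta L}\ \text{ on }X,\qquad|f(\xi_0)|\le\|P\|+e^{-4\delta L}.
\]
It remains to show that $\|P\|\le e^{-\delta L}$. Suppose not. For $h\in\Pol(\Z^d\cap[0,\alpha L]^d)$, the product $Ph$ lies in $\Pol(F^{(L)})$, and \eqref{eq:prod} gives
\[
\max_X|Ph|\le e^{-4\delta L}\|h\|\le e^{-2\delta L}\|Ph\| .
\]
These products form a space of dimension at least $\alpha^dL^d$. Also, $\|Ph\|$ is at most $\sqrt n$ times the Euclidean norm of the coefficients of $Ph$. So the $n\times n$ matrix defining $\Delta_{F^{(L)}}(X)$ has at least $\alpha^dL^d$ singular values that are at most $ne^{-2\delta L}$. All its singular values are at most $n$. Therefore
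\[
\Delta_{F^{(L)}}(X)\le n^ne^{-2\gamma L^{d+1}} .
\]
Since $n\log n=o(L^{d+1})$, this contradicts \eqref{eq:goodchain} for large $L$. This proves \eqref{eq:expsmall}.

\paragraph{End of the proof.}
Fix any $\xi'\in\R^{d-1}$. For large $j$, the point $(t,\xi')$ lies in $\frac12Q_j$ whenever $t$ is in the middle half of $I_j$. Since $|f|\le1$ and $\sum_j(L_j/r_j)^2=\infty$, the bound \eqref{eq:expsmall} gives
\[
\int_\R\frac{\log|f(t,\xi')|}{1+t^2}\,dt=-\infty .
\]
Hence $f(\cdot,\xi')=0$ (Appendix~\ref{app:back}). As $\xi'$ was arbitrary, $f=0$. \qed

\section{Incompleteness Above the Critical Volume}\label{sec:above}

This section proves Proposition~\ref{prop:above}. By Jensen's inequality, $D(\lambda)<\infty$. Fix a finite union $K$ of closed axis-parallel cubes with rational vertices, such that $|K|>D(\lambda)$, and fix a rational $\epsilon_0\in(0,\frac12)$. We show that, almost surely,
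\begin{equation}\label{eq:goal}
\text{some non-zero $f\in\BL(K+B_{3\epsilon_0})$ vanishes at all but finitely many points of $S$.}
\end{equation}
This suffices. Every open $\Omega$ with $|\Omega|>D(\lambda)$ contains one of the countably many sets $K+B_{4\epsilon_0}$. Multiply $f$ by a non-zero polynomial that vanishes at the exceptional points, and by $\varphi(\epsilon_0\,\cdot)$. The result is the Fourier transform of a non-zero element of $\mathcal C_c^\infty(\Omega)$.

Translating $K$ multiplies $f$ by a character, so we may assume that $0\in K$.

\subsection{Constants and Cubes}

Choose $D(\lambda)<a_1<a<b<|K|$ and $A>D(\lambda^p)$. Call an admissible interval \emph{heavy} if $\avg{\lambda}{I}\ge a_1$ or $\avg{\lambda^p}{I}\ge A$. No disjoint family of heavy intervals is long. The next lemma, proved in Appendix~\ref{app:scale}, provides a scale at which no heavy interval is visible. Put $\theta:=1/(10d)$.

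\begin{lemma}[Scale function]\label{lem:scale}
For every integer $q\ge1$ there is a $\theta$-Lipschitz function $L$ on $[0,\infty)$ such that
\begin{enumerate}
\item $L(r)\ge\theta\sqrt{1+r}$, $\ L(r)=o(r)$, and $\int_0^\infty L(r)(1+r^2)^{-1}dr<\infty$;
\item no heavy interval $I$ satisfies both $|I|\ge L(r)/(2q)$ and $\dist(r,I)\le d\,L(r)$.
\end{enumerate}
\end{lemma}

Given such a function, choose a maximal set of centres $\xi_Q$, with $|\xi_Q|\ge1$, for which the balls of radii $L_Q/20$ around them are disjoint. Here $L_Q:=L(|\xi_Q|)$. Let $Q$ be a cube of side $L_Q$ centred at $\xi_Q$, whose first axis points along $\xi_Q$. From now on, ``cube'' means one of these. The Lipschitz property has three consequences.
\begin{enumerate}[label=(C\arabic*),leftmargin=4em]
\item For $\xi\in Q$, we have $L_Q/2\le L(|\xi|)\le2L_Q$.
\item By maximality, each $\xi$ with $|\xi|\ge1$ is within $L_Q/4$ of some centre $\xi_Q$. This cube $Q=Q(\xi)$ contains the open ball of radius $L_Q/4$ around $\xi$.
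\item By (C1) and the disjointness of the balls, $\sum_{Q'\cap Q\ne\emptyset}L_{Q'}^d\le C_*L_Q^d$, where $C_*\ge1$ depends only on $d$.
\end{enumerate}

We now fix the remaining constants, in an order that ends with $q$ and $L$. Put $c_1:=c_0/8$, and let $C_1$ be given by Lemma~\ref{lem:subsets} for $A_0=(2A)^{1/p}$. Choose $0<\epsilon_1\le\min\{\epsilon_0/4,\,1/(2\sqrt d)\}$ such that
\begin{equation}\label{eq:eps1}
C_*\,\frac{C_1+d}{c_1}\;\epsilon\,\log\frac{e(b+1)}{\epsilon^{2d}}\le4^{-d}\qquad\text{for }0<\epsilon\le\epsilon_1 .
\end{equation}
Put $\epsilon_i:=2^{1-i}\epsilon_1$ for $i\ge1$, and $\kappa:=\epsilon_1^{2d}/C_*$. Choose $M$ with $2AM^{1-p}\le\kappa/4$. Put $\gamma:=c_1\epsilon_0\kappa/4$ and $\sigma:=1+\operatorname{diam}K$. Let $q$ be given by Lemma~\ref{lem:balanced} for the parameters $1+M/a,\sigma,b,\gamma$. Finally, take $L$ from Lemma~\ref{lem:scale} for this $q$.

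For all but finitely many cubes,
\begin{equation}\label{eq:segments}
\text{on every $q$-segment of $Q$, the means of $\lambda(|\xi|)$ and $\lambda(|\xi|)^p$ are at most $a$ and $2A$.}
\end{equation}
Indeed, since $L_Q=o(|\xi_Q|)$, the derivative of $|\xi|$ along a $q$-segment lies between $1-o(1)$ and $1$. So $|\xi|$ runs through an admissible interval of length at least $L_Q/(2q)$, within distance $dL_Q$ of $|\xi_Q|$. By Lemma~\ref{lem:scale}(ii) this interval is not heavy, and a change of variables gives \eqref{eq:segments}.

\subsection{Good Cubes}

Call a finite set $Y\subset\R^d$ \emph{$(\Sigma,H)$-free} if for each $s\in Y$ there is $P_s\in\BL(\Sigma)$ with
\[
P_s(s)=1,\qquad P_s=0\ \text{ on }Y\setminus\{s\},\qquad\|P_s\|\le e^H .
\]
Subsets of a $(\Sigma,H)$-free set are $(\Sigma,H)$-free. A cube $Q$ is \emph{good} if the following two conditions hold, where $N:=(b+1)L_Q^d$.
\begin{enumerate}[label=(G\arabic*),leftmargin=4em]
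\item After deleting at most $\kappa L_Q^d$ points, $S\cap Q$ becomes $(K,c_1\epsilon_0L_Q)$-free.
\item Every subset of $S\cap Q$ with $1\le n\le N$ points satisfies \eqref{eq:subsets}.
\end{enumerate}

\begin{lemma}\label{lem:good}
Almost surely, all but finitely many cubes are good.
\end{lemma}

\begin{proof}
Consider a cube far from the origin, and write $L=L_Q$. By \eqref{eq:segments} and Lemma~\ref{lem:subsets}, (G2) fails with probability at most $L^{-4d}$.

For (G1), split $S\cap Q$ into two Poisson processes with intensities $\lambda_M(|\xi|)$ and $(\lambda-\lambda_M)(|\xi|)$. Since $\lambda-\lambda_M\le M^{1-p}\lambda^p$, the second has at most $\kappa L^d/4$ points on average. Except with probability $e^{-c'L^d}$, it has at most $\kappa L^d/2$ points. We delete all of them.

By \eqref{eq:segments}, we can add a non-negative constant to the first intensity on each $q$-segment so that its mean becomes exactly $a$. The first process is thus contained in a Poisson process $X$ with $aL^d$ points on average. Given $n=\#X$, these points are independent, with a $q$-balanced density bounded by $1+M/a$. Except with probability $e^{-c'L^d}$, we have $n\le bL^d$.

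For large $L$, every lattice $L^{-1}O\Z^d$ has at least $bL^d$ points in $K$, because $K$ has null boundary and $|K|>b$. Let $F$ consist of $n$ frequencies $\nu$ with $O\nu/L\in K$, chosen as a function of $n$ and $Q$ only. By Lemma~\ref{lem:balanced}, $\Delta_F(X)\ge e^{-\gamma L^{d+1}}$ except with probability $e^{-cL^d}$. Lemma~\ref{lem:prune} then makes $X$ a $(K,c_1\epsilon_0L)$-free set, by deleting at most
\[
\frac{\gamma L^{d+1}+n\log n}{c_1\epsilon_0L}\le\frac\kappa2L^d
\]
points. This gives (G1).

So $Q$ fails to be good with probability $O(L_Q^{-4d})=O(|\xi_Q|^{-2d})$. The centres are uniformly separated, so these probabilities are summable. The Borel--Cantelli lemma concludes.
\end{proof}

Since $D(\lambda)<\infty$, the means of $\lambda$ over the intervals $[2^j,2^{j+1})$ are bounded. Hence
\[
W:=\sum_{s\in S}(1+|s|)^{-d-1}
\]
has finite expectation. From now on we fix an outcome for which $W<\infty$ and the conclusion of Lemma~\ref{lem:good} holds. Let $R_0$ be so large that every cube meeting $\{|\xi|\ge R_0\}$ is good. We will enlarge $R_0$ a few more times, always independently of the parameters $R$ and $i$ below.

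\subsection{Splitting the Spectrum into Layers}

Condition (G1) leaves out a small proportion of the points, and we have no control over where they lie. This is why (G2) has to hold for all subsets.

Fix $R>R_0$, and let $X_0$ be the finite set $\{s\in S:R_0\le|s|\le R\}$. Put $\Sigma_0:=K$, and $\Sigma_i:=B_{\epsilon_i}$ for $i\ge1$.

\begin{lemma}[Layers]\label{lem:layers}
There are sets $X_0\supset X_1\supset\cdots$ such that, with $Y_i:=X_i\setminus X_{i+1}$ and for every cube $Q$,
\begin{enumerate}
\item $\#(X_i\cap Q)\le\epsilon_i^{2d}L_Q^d$ for $i\ge1$;
\item $Y_i\cap Q$ is $(\Sigma_i,c_1\epsilon_iL_Q)$-free for $i\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1$ be the set of points of $X_0$ that (G1) deletes in at least one cube. Then (ii) holds for $i=0$. By (C3) and the choice of $\kappa$, (i) holds for $i=1$.

Suppose that $X_i$ satisfies (i), and let $Q$ be a cube with $n:=\#(X_i\cap Q)\ge1$. The frequencies in $F_n$ correspond to points of norm at most $2\sqrt d\,n^{1/d}/L_Q\le2\sqrt d\,\epsilon_i^2\le\epsilon_i$. Use (G2), Lemma~\ref{lem:prune} and the inequality $n\log n\le dn^{1+1/d}$. They make $X_i\cap Q$ a $(B_{\epsilon_i},c_1\epsilon_iL_Q)$-free set, by deleting at most
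\[
\frac{(C_1+d)\,n^{1+1/d}\log(eN/n)}{c_1\epsilon_iL_Q}
\le\frac{C_1+d}{c_1}\,\epsilon_i^{2d+1}L_Q^d\log\frac{e(b+1)}{\epsilon_i^{2d}}
\le\frac{\epsilon_{i+1}^{2d}L_Q^d}{C_*}
\]
points. The first inequality holds because $n^{1+1/d}\log(eN/n)$ increases on $(0,N]$, and the second is \eqref{eq:eps1}. Let $X_{i+1}$ be the set of points deleted in at least one cube. Then (ii) holds for $i$, and (C3) gives (i) for $i+1$.
\end{proof}

By (i), $X_i$ is empty for large $i$. So finitely many layers $Y_0,\dots,Y_{i_R}$ partition $X_0$.

\subsection{Gluing the Local Solutions}

\begin{lemma}\label{lem:glue}
If $R_0$ is large enough, then for every $i\ge0$ there is $f_i\in\BL(\Sigma_i+B_{\epsilon_i})$ that vanishes on $Y_i$ and satisfies
\[
|f_i(0)|\ge1-\frac{\epsilon_i}2,\qquad|f_i(\xi)|\le\Big(1+\frac{\epsilon_i}2\Big)e^{\epsilon_iL(|\xi|)}\quad\text{for all }\xi\in\R^d .
\]
\end{lemma}

\begin{proof}
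Let $s\in Y_i$, $Q=Q(s)$ and $\rho:=L_Q/4$. For large $R_0$ we have
\begin{equation}\label{eq:epslow}
\epsilon_i\ge L_Q^{-1/2},\qquad\tfrac\theta2|s|^{1/2}\le L_Q\le|s| .
\end{equation}
For $i\ge1$, the first inequality follows from Lemma~\ref{lem:layers}(i), because $X_i\cap Q$ is not empty. For $i=0$ it holds because $L_Q$ is large. In particular, we may assume that $\rho\ge1$ and $\epsilon_i\rho\ge C_0$.

Take $P_s$ from the freeness of $Y_i\cap Q$, and put
\[
g_s:=P_s\cdot\chi_{\epsilon_i,\rho}(\cdot-s)\in\BL(\Sigma_i+B_{\epsilon_i}).
\]
Then $g_s(s)=1$. By (C2), $g_s$ vanishes at the other points of $Y_i$ at distance less than $\rho$ from $s$. Since $c_0\rho=2c_1L_Q$,
\begin{equation}\label{eq:tail}
|g_s(\xi)|\le e^{-c_1\epsilon_iL_Q}\big(\rho/|\xi-s|\big)^{d+1}\qquad\text{for }|\xi-s|\ge\rho .
\end{equation}
In particular $|g_s(0)|\le1$. For $|\xi-s|<\rho$ we have $|g_s(\xi)|\le e^{c_1\epsilon_iL_Q}$. Together with (C1), this gives $|g_s(\xi)|\le e^{\epsilon_iL(|\xi|)}$ on all of $\R^d$.

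If $|s'-s|\ge1$, then $1+|s'|\le(2+|s|)\,|s'-s|$. So \eqref{eq:epslow} and \eqref{eq:tail} yield, for large $R_0$,
\begin{equation}\label{eq:column}
\sum_{s'\in Y_i\setminus\{s\}}|g_s(s')|\le e^{-c_1\sqrt{L_Q}}\,\rho^{d+1}(2+|s|)^{d+1}\,W\le\frac12 .
\end{equation}
Moreover, $\varphi$ is a Schwartz function and $\epsilon_i\ge|s|^{-1/2}$. Hence
\[
|\varphi(\epsilon_is)|\le C(\epsilon_i|s|)^{-2d-6}\le C|s|^{-d-3}\le C\epsilon_i|s|^{-d-2}.
\]
As $W<\infty$, it follows that $\sum_{s\in Y_i}|\varphi(\epsilon_is)|\le\epsilon_i/4$ for large $R_0$.

By \eqref{eq:column}, the map $(c_s)_s\mapsto(\sum_sc_sg_s(s'))_{s'}$ differs from the identity of $\ell^1(Y_i)$ by an operator of norm at most $\frac12$. So there are coefficients with $\sum_s|c_s|\le\epsilon_i/2$ such that
\[
f_i:=\varphi(\epsilon_i\,\cdot)-\sum_{s\in Y_i}c_sg_s
\]
vanishes on $Y_i$. Since $0\in\Sigma_i$, this function belongs to $\BL(\Sigma_i+B_{\epsilon_i})$. The two estimates follow from those for the $g_s$.
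\end{proof}

\paragraph{End of the proof.}
It remains to cancel the growth $e^{L(|\xi|)}$. By Lemma~\ref{lem:scale}(i), the multiplier theorem applies to $L$. In its radial form (Corollary~\ref{cor:radial}) it gives $\Psi\in\BL(B_{\epsilon_0})$ with $\Psi(0)\ne0$ and $|\Psi(\xi)|\le e^{-L(|\xi|)}$. Put
\[
f^{(R)}:=\Psi\prod_{i=0}^{i_R}f_i .
\]
Since $\sum_{i\ge1}2\epsilon_i=4\epsilon_1\le\epsilon_0$, we have $f^{(R)}\in\BL(K+B_{3\epsilon_0})$. This function vanishes on $X_0$. Since $\sum_{i\ge0}\epsilon_i\le1$, it satisfies
\[
\|f^{(R)}\|\le e^{1/2},\qquad|f^{(R)}(0)|\ge|\Psi(0)|/2 .
\]
Neither bound depends on $R$. Along a sequence $R\to\infty$, the functions $f^{(R)}$ therefore converge locally uniformly to some $f\in\BL(K+B_{3\epsilon_0})$ with $f(0)\ne0$. It vanishes at every $s\in S$ with $|s|\ge R_0$. This proves \eqref{eq:goal} and Proposition~\ref{prop:above}. \qed

\section{Conclusion}\label{sec:concl}

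\paragraph{Comparison with Related Literature.}
\citet{micchelli06} linked the universality of stationary kernels to uniqueness sets of entire functions, and \citet{sri11} related it to the KME. \citet{wang13} settled the case $d=1$ with the Beurling--Malliavin theorem. The conjecture studied here, and the formulation in terms of distributions, are due to \citet{sgs16}.

In several variables, the comparison between density and volume goes back to \citet{landau67}. His conditions are necessary for \emph{stable} sampling and interpolation. They do not control completeness: even on the line, a perturbation of the integers can be complete on sets of arbitrarily large measure \citep{landau64}. Sufficient conditions for separated real sets to be uniqueness sets in several variables appear in \citet{berndtsson78}. \citet{olevskii08} constructed special sequences that serve for all sets of a given measure at once. Random frequencies were studied on the line by \citet{seip97}, for determinantal processes by \citet{ghosh15}, and from the viewpoint of sampling by \citet{bass10}. The \emph{multiplier} theorem has been extended to several variables by \citet{cohen23}, \citet{vasilyev23} and \citet{bergman25}, and Corollary~\ref{cor:radial} is the radial case from the last two papers. We know of no earlier result in dimension $d\ge2$ in which a Beurling--Malliavin density gives the exact threshold for \emph{completeness}.

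Several ingredients of our proof have classical models. The passage to leading coefficients in Lemma~\ref{lem:moment} follows the standard lower bound for the measure of \citet{mahler62}, and Lemma~\ref{lem:product} is a variant of the Gelfond--Mahler inequalities for factors of polynomials. Negative moments of such determinants also occur as partition functions in the work of \citet{berman20}. Finishing with the logarithmic integral on one side and with a multiplier on the other is the plan of \citet{bm67}.

\paragraph{Future Work and Closing Remark.}
Theorem~\ref{thm:main} says nothing about sets of volume exactly $D(\lambda)$. For profiles that are not regular, Propositions~\ref{prop:below} and~\ref{prop:above} can leave a gap. Some restriction on concentration is natural when $d\ge2$: by Lemma~\ref{lem:lift} and Theorem~\ref{thm:BM2}, a spectrum carried by the spheres $|\xi|=2^j$ is never universal, however many points it has. We also do not treat general non-radial intensities, and we give no geometric test for an individual deterministic spectrum. Section~\ref{sec:count} shows that such a test would have to detect alignments as well as density.

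\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

As $G$ is monotone, condition (ii) is equivalent to $\sum_j4^{-j}G(2^j)^2=\infty$.

Suppose that this series converges and that $n_S\le G$. Let $E:=\{|s|:s\in S\}$, and consider disjoint admissible intervals with $\#(E\cap I)\ge|I|$. Those with $r_I\in[2^j,2^{j+1})$ have total length at most $G(2^{j+2})$. They contribute at most $4^{-j}G(2^{j+2})^2$ to $\sum_I(|I|/r_I)^2$. So the family is not long, and $D(E)\le1$. By Theorem~\ref{thm:BM2}, a non-zero band-limited function $\psi$ on $\R$ vanishes on $E$. Then $\psi(|\xi|)\psi(-|\xi|)$ vanishes on $S$, and it is non-zero and band-limited by Lemma~\ref{lem:lift}. Hence no kernel with spectrum $S$ is $c$-universal.

Conversely, suppose that the series diverges. Put $m_j:=\lfloor G(2^j)\rfloor-\lfloor G(2^{j-1})\rfloor$ for $j\ge1$. Then
\[
2^{-j}\lfloor G(2^j)\rfloor=2^{-j}\lfloor G(1)\rfloor+\sum_{i=1}^j2^{i-j}\,(2^{-i}m_i).
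\]
By Young's convolution inequality, $\sum_j(2^{-j}m_j)^2=\infty$. Hence $\sum_j\min(1,2^{-j}m_j)^2=\infty$ as well. Split the indices into infinitely many classes, over each of which the last sum diverges.

Let $(v_l)$ be a dense sequence in the unit sphere. For $j$ in the $l$-th class, place $m_j$ distinct points on the segment $[2^j,2^j+1)v_l$. The resulting set $S$ is locally finite and satisfies $n_S\le G$.

Fix $l$ and $a>0$. Consider the intervals $[2^j,2^j+\min(m_j/a,2^j))$, for $j$ in the $l$-th class with $m_j\ge a$. They form a long family, and each of them contains at least $a|I|$ points of $E_l:=\{t\ge0:tv_l\in S\}$. So $D(E_l)=\infty$. By Theorem~\ref{thm:BM2}, a band-limited function that vanishes on $S$ vanishes on every line $\R v_l$. By continuity it vanishes everywhere. Thus any kernel with spectrum $S$ is $c$-universal. \qed

\subsection{Proofs of Lemmas~\ref{lem:prune}, \ref{lem:product} and~\ref{lem:bump}}\label{app:tools}

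\begin{proof}[Proof of Lemma~\ref{lem:prune}]
For $y\in\T^d$, let $v_y:=n^{-1/2}(\ee(\nu\cdot y))_{\nu\in F}$, which is a unit vector. For $Y\subset X$, let $V(Y)$ be the square root of the Gram determinant of $(v_y)_{y\in Y}$. Then $V(Y)\le1$, and $V(X)=n^{-n/2}\Delta_F(X)\ge e^{-t-n\log n}$.

As long as some remaining $v_y$ is at distance less than $e^{-H}$ from the span of the other remaining vectors, delete $y$. Each deletion multiplies $V$ by more than $e^H$, so there are at most $(t+n\log n)/H$ deletions. Afterwards, for each remaining $y$, some linear form $\ell$ of norm at most $e^H$ equals $1$ at $v_y$ and $0$ at the other remaining vectors. Take $P(z):=\ell(v_z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
First let $d=1$. We may regard $P$ and $h$ as algebraic polynomials of degrees at most $m_1$ and $m_2$, with norms taken on the unit circle. Replacing a factor $z-w$ of $h$ by $1-\bar wz$ does not change $|h|$ on the circle. So we may assume that $h=c\prod_j(1-w_jz)$ with $|w_j|\le1$. For $|z|=r$,
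\[
|h(z)|\ge|c|(1-r)^{m_2}\ge\Big(\frac{1-r}2\Big)^{m_2}\|h\| .
\]
The maximum principle gives $|Ph|\le\|Ph\|$ on $|z|=r$, and also $\|P\|\le r^{-m_1}\max_{|z|=r}|P|$. Hence $\|P\|\,\|h\|\le\Gamma\|Ph\|$, where $\Gamma:=r^{-m_1}(2/(1-r))^{m_2}$.

For general $d$, apply this in the first variable. It gives $|P(t,y')\,h(t',y')|\le\Gamma\|Ph\|$ for all $t,t'$ and $y'$. Now apply the induction hypothesis to $P(t,\cdot)$ and $h(t',\cdot)$, and take the supremum over $t$ and $t'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Choose $C\ge1$ with $|\varphi(\xi)|\le C/|\xi|$. Put $m:=\lfloor\epsilon\rho/(eC)\rfloor$ and $\chi(\xi):=\varphi(\epsilon\xi/m)^m$. If $\epsilon\rho$ is large, then $m\ge d+1$ and $m\ge\epsilon\rho/(2eC)$. The function $\chi$ lies in $\BL(B_\epsilon)$, and for $|\xi|\ge\rho$ it satisfies $|\chi(\xi)|\le e^{-m}(\rho/|\xi|)^m$. So $c_0:=1/(2eC)$ works.
\end{proof}

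\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

For a heavy interval $I$, put $\tau_I(r):=\max\{0,\,4q|I|-\theta\dist(r,I)\}$. Define
\[
L(r):=\max\Big\{\theta\sqrt{1+r},\ \sup_{I\text{ heavy}}\tau_I(r)\Big\}.
\]
For each $j\ge0$, apply Vitali's covering lemma to the heavy intervals with $r_I\in[2^j,2^{j+1})$. It selects a disjoint subfamily such that each of these intervals $I$ meets a selected $I'$ with $|I|\le2|I'|$. The intervals selected for $j$ lie in $[2^j,2^{j+2})$. So those selected for even $j$ are disjoint, and so are those selected for odd $j$. Neither family is long, whence
\[
\sum_{I'\text{ selected}}(|I'|/r_{I'})^2<\infty .
\]
With $I$ and $I'$ as above, $\tau_I$ is at most $8q|I'|$, and it vanishes at distance more than $C|I'|$ from $I'$, where $C:=2+8q/\theta$. All but finitely many selected intervals satisfy $C|I'|\le r_{I'}/2$. It follows that $L$ is finite, and hence $\theta$-Lipschitz. It also follows that $\int L(r)(1+r^2)^{-1}dr$ is at most a finite quantity plus a multiple of the sum above.

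If $L(r)\ge\eta r$ for some $\eta\in(0,1)$ and $r\ge1$, then $L\ge\eta r/2$ on $[r,r+\eta r]$. This interval contributes at least $\eta^2/10$ to the integral. That cannot happen for arbitrarily large $r$, so $L(r)=o(r)$. This proves (i).

Finally, a heavy interval violating (ii) would give $L(r)\ge\tau_I(r)\ge2L(r)-L(r)/10$, which is impossible. \qed

\section{Background Material}\label{app:back}

We use the following standard facts about band-limited functions. Every $f\in\BL(B_\epsilon)$ extends to an entire function with $|f(z)|\le\|f\|e^{2\pi\epsilon|\operatorname{Im}z|}$. Conversely, by the Paley--Wiener--Schwartz theorem, an entire function bounded by a multiple of $e^{2\pi\epsilon|\operatorname{Im}z|}$ belongs to $\BL(B_\epsilon)$. By Montel's theorem, a bounded sequence in $\BL(\Sigma)$ has a locally uniformly convergent subsequence, and the limit lies in $\BL(\Sigma)$. The restriction $\psi$ of a band-limited function to a line is band-limited. Unless it is identically zero, it satisfies $\int_\R\log|\psi(t)|\,(1+t^2)^{-1}dt>-\infty$ \citep{koosis}. For thinning, superposition and the Mecke formula, see \citet{last17}.

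The next two theorems are due to \citet{bm62,bm67}. Proofs can also be found in \citet{koosis}, and for the first one in \citet{mnh06}.

\begin{theorem}[Multiplier theorem]\label{thm:BM1}
Let $\omega:\R\to[0,\infty)$ be Lipschitz, with $\int\omega(t)(1+t^2)^{-1}dt<\infty$. For every $\epsilon>0$ there is a non-zero $\psi\in\BL([-\epsilon,\epsilon])$ with $|\psi|\le e^{-\omega}$ on $\R$.
\end{theorem}

\begin{theorem}[Completeness theorem, qualitative form]\label{thm:BM2}
Let $E\subset[0,\infty)$ be locally finite, and let $D(E)$ be the density of its counting measure. Some non-zero band-limited function on $\R$ vanishes on $E$ iff $D(E)<\infty$.
\end{theorem}

The following lifting is the one used by \citet{bergman25}.

\begin{lemma}\label{lem:lift}
If $\psi\in\BL([-\epsilon,\epsilon])$ is non-zero, then $\Psi(\xi):=\psi(|\xi|)\psi(-|\xi|)$ is a non-zero element of $\BL(B_{2\epsilon})$.
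\end{lemma}

\begin{proof}
The non-zero even function $\psi(t)\psi(-t)$ is an entire function of $t^2$. Substituting $t^2=z_1^2+\dots+z_d^2$ extends $\Psi$ to $\C^d$. We have $2(\operatorname{Im}t)^2=|t^2|-\operatorname{Re}t^2\le2|\operatorname{Im}z|^2$. Hence $|\Psi(z)|\le\|\psi\|^2e^{4\pi\epsilon|\operatorname{Im}z|}$.
\end{proof}

\begin{corollary}[Radial multipliers]\label{cor:radial}
Let $L:[0,\infty)\to[0,\infty)$ be Lipschitz, with $\int L(r)(1+r^2)^{-1}dr<\infty$. For every $\epsilon>0$ there is $\Psi\in\BL(B_\epsilon)$ with $\Psi(0)\ne0$ and $|\Psi(\xi)|\le e^{-L(|\xi|)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:BM1} with $\omega(t)=L(|t|)$ and $\epsilon/2$. Divide $\psi$ by a power of $t$ so that $\psi(0)\ne0$, and multiply by a constant to restore the bound. Then use Lemma~\ref{lem:lift}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bass and Gr\"ochenig(2010)]{bass10}
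R.~F. Bass and K.~Gr\"ochenig. Random sampling of bandlimited functions. \emph{Israel J. Math.}, 177:1--28, 2010.

\bibitem[Bergman(2025)]{bergman25}
A.~Bergman. A remark on the Beurling--Malliavin theorem in several variables. arXiv:2512.07271, 2025.

\bibitem[Berman(2020)]{berman20}
R.~J. Berman. An invitation to K\"ahler--Einstein metrics and random point processes. arXiv:2003.11358, 2020.

\bibitem[Berndtsson(1978)]{berndtsson78}
B.~Berndtsson. Zeros of analytic functions of several variables. \emph{Ark. Mat.}, 16:251--262, 1978.

\bibitem[Beurling and Malliavin(1962)]{bm62}
A.~Beurling and P.~Malliavin. On Fourier transforms of measures with compact support. \emph{Acta Math.}, 107:291--309, 1962.

\bibitem[Beurling and Malliavin(1967)]{bm67}
A.~Beurling and P.~Malliavin. On the closure of characters and the zeros of entire functions. \emph{Acta Math.}, 118:79--93, 1967.

\bibitem[Cohen(2023)]{cohen23}
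A.~Cohen. Fractal uncertainty in higher dimensions. arXiv:2305.05022, 2023.

\bibitem[Ghosh(2015)]{ghosh15}
S.~Ghosh. Determinantal processes and completeness of random exponentials: the critical case. \emph{Probab. Theory Related Fields}, 163:643--665, 2015.

\bibitem[Koosis(1988--1992)]{koosis}
P.~Koosis. \emph{The Logarithmic Integral I, II}. Cambridge University Press, 1988 and 1992.

\bibitem[Landau(1964)]{landau64}
H.~J. Landau. A sparse regular sequence of exponentials closed on large sets. \emph{Bull. Amer. Math. Soc.}, 70:566--569, 1964.

\bibitem[Landau(1967)]{landau67}
H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117:37--52, 1967.

\bibitem[Last and Penrose(2017)]{last17}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Mahler(1962)]{mahler62}
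K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37:341--344, 1962.

\bibitem[Mashreghi et~al.(2006)]{mnh06}
J.~Mashreghi, F.~L. Nazarov and V.~P. Havin. Beurling--Malliavin multiplier theorem: the seventh proof. \emph{St. Petersburg Math. J.}, 17:699--744, 2006.

\bibitem[Micchelli et~al.(2006)]{micchelli06}
C.~A. Micchelli, Y.~Xu and H.~Zhang. Universal kernels. \emph{J. Mach. Learn. Res.}, 7:2651--2667, 2006.

\bibitem[Olevskii and Ulanovskii(2008)]{olevskii08}
A.~Olevskii and A.~Ulanovskii. Universal sampling and interpolation of band-limited signals. \emph{Geom. Funct. Anal.}, 18:1029--1052, 2008.

\bibitem[Seip and Ulanovskii(1997)]{seip97}
K.~Seip and A.~Ulanovskii. The Beurling--Malliavin density of a random sequence. \emph{Proc. Amer. Math. Soc.}, 125:1745--1749, 1997.

\bibitem[Simon-Gabriel and Sch\"olkopf(2016)]{sgs16}
C.-J. Simon-Gabriel and B.~Sch\"olkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. arXiv:1604.05251, 2016. Section numbers refer to this long version; a shorter one appeared in \emph{J. Mach. Learn. Res.}, 19, 2018.

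\bibitem[Sriperumbudur et~al.(2010)]{sri10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf and G.~R.~G. Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561, 2010.

\bibitem[Sriperumbudur et~al.(2011)]{sri11}
B.~K. Sriperumbudur, K.~Fukumizu and G.~R.~G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.}, 12:2389--2410, 2011.

\bibitem[Vasilyev(2023)]{vasilyev23}
I.~Vasilyev. The Beurling and Malliavin theorem in several dimensions. arXiv:2306.12397, 2023.

\bibitem[Wang and Zhang(2013)]{wang13}
B.~Wang and H.~Zhang. Universalities of reproducing kernels revisited. arXiv:1310.5543, 2013.

\end{thebibliography}

\end{document}
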